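\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PA}[2][]{\mathbf{PA}^{#1}_{#2}}
\newcommand{\ND}[1]{\mathbf{ND}_{#1}}
\newcommand{\law}[1]{\mathcal{L}(#1)}
\newcommand{\lawX}{\law{\X}}

\title{A Short Proof of Identifiability for\\ Continuous Additive Noise Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the theorem of Peters, Mooij, Janzing and Sch\"olkopf that the graph of a restricted additive noise model is determined by the joint distribution. We prove it by reading the graph off the density $p$. A node $i$ is a sink if and only if the gradients of $\partial_i \log p$ and $\partial_i^2 \log p$ are linearly dependent at every point, and the parents of a sink are the other variables that occur in $\partial_i \log p$. The proof consists of the chain rule, one $2\times 2$ determinant and an induction. It uses no $d$-separation, no properties of conditional independence, no regression and no separate bivariate theorem. As a by-product, we exclude competing additive noise models even if they have arbitrary measurable functions and arbitrary noise distributions.
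\end{abstract}

\section{Introduction} \label{sec:intro}
Causal questions often have to be answered without experiments. One then needs assumptions under which the observational distribution $\lawX$ of a random vector $\X=(X_1,\ldots,X_d)$ singles out one causal graph. Additive noise is among the most widely used of these assumptions. It is justified by the main theorem of \citet[Theorem~27]{Peters2014}:\footnote{We use the numbering of the arXiv version throughout. In the journal version this is Theorem~28.} the graph is identifiable provided that a certain differential equation is violated along each edge.

In this work we give a proof of that theorem which takes less than a page. The differential equation expresses that a Jacobian determinant vanishes, and this determinant can be computed from the joint density of all $d$ variables without knowing the graph. It vanishes at a sink by the chain rule. For every other node, the hypothesis of the theorem provides a point where it does not.

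Sections~\ref{sec:dag} and~\ref{sec:sem} fix the notation, and Section~\ref{sec:alt} reviews the existing proofs. The results are stated in Section~\ref{sec:ide} and discussed in Section~\ref{sec:dis}. The complete proof of the theorem is in Appendices~\ref{app:prop} and~\ref{app:main}. The rest of the appendix serves only the extension in Section~\ref{sec:arb}.

Our argument builds on three known ideas. For two variables, the determinant identity is the computation of \citet{Hoyer2009} with the denominator cleared. Removing sinks one by one, and examining a non-sink through its last child, is taken from \citet[proof of Theorem~33]{Peters2014}. Looking for sinks and their parents in the derivatives of $\log p$ is due to \citet{Rolland2022} and \citet{Montagna2023b}. What we add is that the determinant characterizes sinks in every dimension, under exactly the hypothesis of the theorem, and that this makes the other parts of the known proofs unnecessary.

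\subsection{Directed Acyclic Graphs} \label{sec:dag}
Let $\G$ be a directed acyclic graph (DAG) on $\{1,\ldots,d\}$. If $i\to j$ is an edge, then $i$ is a {\bf parent} of $j$ and $j$ is a {\bf child} of $i$. We write $\PA{j}$ or $\PA[\G]{j}$ for the set of parents of $j$. The set $\ND{j}$ of {\bf non-descendants} consists of the nodes other than $j$ that no directed path from $j$ reaches. A {\bf sink} is a node without children. The nodes can always be numbered in a {\bf topological order}, so that every edge points to the larger number; in particular, a sink exists. We write $\G_0\leq\G$ if every edge of $\G_0$ is an edge of $\G$.

\subsection{Structural Equation Models} \label{sec:sem}
An {\bf additive noise model} (ANM) with graph $\G$ is a system of equations
\begin{equation} \label{eq:anm}
X_j=f_j(X_{\PA{j}})+N_j\,,\qquad j=1,\ldots,d,
\end{equation}
with measurable functions $f_j$ and jointly independent real random variables $N_j$. We call it {\bf smooth} if each $f_j$ is three times continuously differentiable and each $N_j$ has a strictly positive density whose logarithm $\nu_j$ is three times differentiable. In a topological order, the map from $\X$ to the noise vector is a triangular bijection with Jacobian determinant one. A smooth ANM therefore has the density $p$ given by
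\begin{equation} \label{eq:logp}
\log p(x)=\sum_{k=1}^d \nu_k\big(x_k-f_k(x_{\PA{k}})\big)\,.
\end{equation}
For the same reason, the first $m$ terms of this sum add up to the log-density of $(X_1,\ldots,X_m)$. A distribution has at most one continuous density, so $\lawX$ determines $p$ at every point. Marginal and conditional densities are always computed from this $p$.

The distribution of an ANM is Markov with respect to its graph \citep[Theorem~1.4.1]{Pearl2009}. {\bf Causal minimality} means that no proper subgraph has this property as well. We need these two notions only to compare our statements with the original one.

\section{Alternative Proofs} \label{sec:alt}

\subsection{Comparing Two Graphs: The Original Proof}
Following \citet{Peters2011}, \citet{Peters2014} suppose that two models with different graphs generate the same distribution. Their Proposition~28 finds an edge that the two graphs orient differently, together with a conditioning set that suits both. Its proof is a case analysis involving $d$-separation in an auxiliary graph, and it depends on a reformulation of causal minimality through the intersection property of conditional independence (their Proposition~4 and Lemma~37). Their Lemmata~35 and~36 then show that conditioning leaves two bivariate ANMs with opposite directions. This contradicts the bivariate theorem of \citet{Hoyer2009}.

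\subsection{Finding Sinks: Regression Residuals} \label{sec:resit}
The correctness of the RESIT algorithm \citep[Theorem~33]{Peters2014} yields a second proof, the shortest earlier one that we know. Suppose that regressing a non-sink on all other variables leaves an independent residual. A conditional independence removes the descendants of its last child from this regression. After conditioning as above, the bivariate theorem gives a contradiction. This identifies a topological order, and a second phase finds the edges by means of causal minimality and Lemma~37. This route avoids Proposition~28 but keeps the other ingredients.

\citet{Montagna2023a,Montagna2025} characterize the sinks of a restricted ANM as the nodes $i$ for which $\partial_i\log p(\X)$ is a function of the residual $X_i-\mathbf{E}[X_i\mid X_k,\,k\neq i]$. Like them, we start from the fact that at a sink $\partial_i\log p(\X)$ is a function of the noise. Instead of recovering the noise by regression, we eliminate it by differentiating once more.

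\subsection{Finding Sinks: Derivatives of the Log-Density}
For nonlinear models with Gaussian noise, \citet{Rolland2022} show that $i$ is a sink if and only if $\partial_i^2\log p$ is constant, and \citet{Montagna2023b} obtain the parents from the mixed second derivatives. \citet{Song2026} extend this scheme to semiparametric generalized linear models, also by passing to a last child. \citet{Ng2026} use third derivatives to orient edges between latent variables with Gaussian noise. \citet{Qiu2026} allow non-Gaussian additive noise and detect sinks by the rank of a conditional covariance matrix of $\nabla\partial_i\log p(\X)$, assuming faithfulness and genericity. The hypotheses of these results differ from those of the theorem considered here.

\section{Identifiability of Restricted Additive Noise Models} \label{sec:ide}
We first recall the hypothesis \citep[Condition~18 and Definition~26]{Peters2014}. Consider a function $f:\R\to\R$ and two distributions with strictly positive densities $e^{\xi}$ (the input) and $e^{\nu}$ (the noise). Here and below, the derivatives of $f$ and $\xi$ are evaluated at $x_i$, and those of $\nu$ at $x_j-f(x_i)$. Wherever $\nu''f'\neq0$, put
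\begin{equation} \label{eq:R}
R:=\xi''\left(\frac{f''}{f'}-\frac{\nu'''f'}{\nu''}\right)-2\nu''f'f''+\nu'f'''+\frac{\nu'\nu'''f'f''}{\nu''}-\frac{\nu'(f'')^2}{f'}\,.
\end{equation}

\begin{condition} \label{cond}
The differential equation $\xi'''=R$ does not hold throughout the set $\{\nu''f'\neq0\}$. That is, there is a point $(x_i,x_j)$ with $\nu''f'\neq0$ and $\xi'''\neq R$.
\end{condition}

\begin{definition} \label{def:res}
A smooth ANM is \emph{restricted} if for every edge $i\to j$ and every set $\bS$ with $\PA{j}\setminus\{i\}\subseteq\bS\subseteq\ND{j}\setminus\{i\}$ there is a value $x_{\bS}$ with $p_{\bS}(x_{\bS})>0$ such that Condition~\ref{cond} holds for
\begin{equation} \label{eq:triple}
f=f_j(x_{\PA{j}\setminus\{i\}},\,\cdot\,),\qquad \xi=\log p_{X_i\mid X_{\bS}}(\,\cdot\mid x_{\bS}),\qquad \nu=\nu_j\,.
\end{equation}
\end{definition}

\subsection{Sinks and Their Parents}
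Write $s_i:=\partial_i\log p$. For $j\neq i$, let $D_{ij}$ be the Jacobian determinant of the pair $(s_i,\partial_i s_i)$ with respect to $(x_i,x_j)$:
\begin{equation} \label{eq:D}
D_{ij}:=\det\begin{pmatrix}\partial_i s_i&\partial_j s_i\\[2pt] \partial_i^2 s_i&\partial_j\partial_i s_i\end{pmatrix}.
\end{equation}
The functions $s_i$ and $D_{ij}$ on $\R^d$ depend only on $\lawX$.

\begin{proposition} \label{prop:sink}
In a restricted additive noise model the following statements hold.
\begin{enumerate}
\item[(i)] A node $i$ is a sink if and only if $D_{ij}\equiv0$ for all $j\neq i$.
\item[(ii)] If $i$ is a sink, then $\PA{i}=\{k\neq i:\partial_k s_i\not\equiv0\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

In geometric terms, the pair $(s_i,\partial_i s_i)$ of a sink stays on the plane curve $t\mapsto(\nu_i'(t),\nu_i''(t))$, whereas for any other node it fills a region. For Gaussian noise the curve is a horizontal line, as in the criterion of \citet{Rolland2022}.

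\begin{ex}
Let $X_1=N_1$ and $X_2=X_1^2+N_2$ with standard normal noise. Then $s_2=x_1^2-x_2$ and $s_1=-x_1+2x_1(x_2-x_1^2)$. Hence $D_{21}\equiv0$ and $D_{12}=12x_1^2+4x_2-2$, which marks node $2$ as the only sink. In a linear Gaussian model, on the other hand, $\log p$ is quadratic and all $D_{ij}$ vanish.
\end{ex}

\subsection{From Sinks to the Whole Graph}
Applying Proposition~\ref{prop:sink} repeatedly gives the theorem.

\begin{theorem}[\citealp{Peters2014}] \label{thm:main}
The graph of a restricted additive noise model is identifiable: if two such models generate the same distribution $\lawX$, their graphs are equal.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The original statement also assumes causal minimality. We have no use for it, because Condition~\ref{cond} already forces each $f_j$ to depend on each of its arguments.

\begin{remark}
\citet{Peters2014} leave the differentiability of the $\nu_j$ implicit in Condition~\ref{cond}. Making it explicit loses nothing. The condition presupposes three derivatives of $\nu_j$ whenever $j$ has a parent. It does the same for a node $i$ with children but no parents: if $j$ is its first child in a topological order and $\bS$ consists of the other predecessors of $j$, then $\xi$ is a translate of $\nu_i$. So only isolated nodes could have rough densities, and the other nodes form a restricted ANM in our sense. In that model every $s_i$ depends on some $x_k$ with $k\neq i$, by Proposition~\ref{prop:sink}. The isolated nodes are thus exactly the variables that are independent of the vector of all others. They can be recognized from $\lawX$ and discarded before Theorem~\ref{thm:main} is applied.
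\end{remark}

\subsection{Arbitrary Competing Models} \label{sec:arb}
Like the original proof, Theorem~\ref{thm:main} compares two restricted models. But the pair $(s_i,\partial_i s_i)$ of a sink lies on a curve however irregular its structural function is. This allows us to drop all conditions on the second model.

\begin{theorem} \label{thm:arb}
Let $\lawX$ be generated by a restricted additive noise model with graph $\G_0$, and also by an arbitrary additive noise model~\eqref{eq:anm} with graph $\G$. Then $\G_0\leq\G$. In particular, $\G=\G_0$ if $\lawX$ satisfies causal minimality with respect to $\G$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:arb}.
\end{proof}

\section{Discussion and Future Work} \label{sec:dis}
The earlier proofs reduce a multivariate model to a pair of bivariate ones and then differentiate. We have differentiated first. The derivative $\partial_i$ removes every term of~\eqref{eq:logp} that does not contain $x_i$, and this does the work of the conditional independence arguments. Of the proof in Section~\ref{sec:resit}, only the removal of sinks, the choice of the last child and the algebra behind the bivariate theorem remain. The backward model, the conditioning lemmata, the intersection property and the pruning phase all disappear.

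Our proof is specific to continuous additive noise. It does not replace Proposition~28 of \citet{Peters2014} as a tool for other model classes, such as discrete ones. It is also a statement about the population only. Since $D_{ij}$ involves third derivatives of a log-density, it may be hard to estimate, and we leave open whether it leads to a useful method for finite samples.

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:sink}} \label{app:prop}
\begin{proof}
Suppose that $i$ is a sink. Then $x_i$ occurs only in the $i$th term of~\eqref{eq:logp}. With $u:=x_i-f_i(x_{\PA{i}})$ we get
\[
s_i=\nu_i'(u)\qquad\text{and}\qquad\partial_i s_i=\nu_i''(u)\,.
\]
Both rows of the matrix in~\eqref{eq:D} are multiples of $(\partial_i u,\partial_j u)$, so $D_{ij}\equiv0$ for all $j\neq i$. Moreover, $\partial_k s_i=-\nu_i''(u)\,\partial_k f_i$ for $k\neq i$. This is identically zero if $k\notin\PA{i}$. If $k\in\PA{i}$, it is nonzero at the point that Definition~\ref{def:res} provides for the edge $k\to i$ and the set $\PA{i}\setminus\{k\}$. This proves (ii) and one direction of (i).

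Suppose now that $i$ is not a sink. Number the nodes in a topological order, let $j$ be the last child of $i$, and put $\bS:=\{1,\ldots,j-1\}\setminus\{i\}$. Then $\PA{j}\setminus\{i\}\subseteq\bS\subseteq\ND{j}\setminus\{i\}$. Fix $x_{\bS}$ as in Definition~\ref{def:res}, and let $f,\xi,\nu$ be as in~\eqref{eq:triple}. In~\eqref{eq:logp}, the first $j-1$ terms add up to $\log p_{\bS}(x_{\bS})+\xi(x_i)$, the $j$th term is $\nu(x_j-f(x_i))$, and no later term contains $x_i$. Hence $s_i=\xi'-\nu'f'$, and
\[
D_{ij}=\det\begin{pmatrix}
\xi''+\nu''(f')^2-\nu'f''&-\nu''f'\\[3pt]
\xi'''-\nu'''(f')^3+3\nu''f'f''-\nu'f'''&\;\;\nu'''(f')^2-\nu''f''
\end{pmatrix}.
\]
On expanding, the two terms $\pm\nu''\nu'''(f')^4$ cancel, which leaves
\begin{align*}
D_{ij}={}&\nu''f'\xi'''-\xi''\big(\nu''f''-\nu'''(f')^2\big)+2(\nu''f')^2f''\\
&-\nu'\nu''f'f'''-\nu'\nu'''(f')^2f''+\nu'\nu''(f'')^2\,.
\end{align*}
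Comparing term by term with~\eqref{eq:R}, we see that $D_{ij}=\nu''f'\,(\xi'''-R)$ wherever $\nu''f'\neq0$. By Condition~\ref{cond}, this is nonzero at some point.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}} \label{app:main}
\begin{proof}
We use induction on $d$; for $d=1$ there is only one graph. Let $i$ be a sink of the first graph. The criteria in Proposition~\ref{prop:sink} depend only on $\lawX$, so $i$ is a sink of the second graph too, and it has the same parents in both. Delete the equation for $X_i$ from both models. This changes neither the other equations, nor the joint distribution of the other variables, nor the directed paths between them. We are therefore left with two restricted ANMs on $d-1$ variables that generate the same distribution. Their graphs agree by the induction hypothesis.
\end{proof}

\subsection{A Lemma for Theorem~\ref{thm:arb}}
We use two standard facts. A continuous map from a closed disc to itself has a fixed point (Brouwer's theorem), and a differentiable map $\R^2\to\R^2$ sends Lebesgue null sets to null sets \citep[Lemma~7.25]{Rudin1987}.

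\begin{lemma} \label{lem:curve}
Let $F:\R^d\to\R^2$, $d\geq2$, and $\gamma:\R\to\R^2$ be differentiable, with $F(x)\in\gamma(\R)$ for almost all $x$. Then all $2\times2$ minors of the Jacobian matrix of $F$ vanish everywhere.
\end{lemma}
\begin{proof}
The set $\gamma(\R)$ is null, being the image of $\R\times\{0\}$ under $(t,t')\mapsto\gamma(t)$. Suppose that a minor is nonzero at some point. Write $x=(y,w)$, where $y\in\R^2$ holds the two coordinates of that minor. After moving the point to the origin and composing $F$ and $\gamma$ with an invertible affine map, we have $F(y,0)=y+o(|y|)$. Choose $\rho>0$ with $|F(y,0)-y|\leq\rho/4$ on the disc $B:=\{|y|\leq\rho\}$. By continuity and compactness, $|F(y,w)-y|\leq\rho/2$ on $B$ for all small $w$.

By Fubini's theorem, one such $w$ satisfies $F(y,w)\in\gamma(\R)$ for almost all $y$. The image of $F(\cdot,w)$ is then a null set. But for every $c$ with $|c|\leq\rho/2$, the map $y\mapsto c+y-F(y,w)$ sends $B$ to itself, and a fixed point satisfies $F(y,w)=c$. So the image contains a disc, a contradiction.
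\end{proof}

\subsection{Proof of Theorem~\ref{thm:arb}} \label{app:arb}
\begin{proof}
We again use induction and may assume $d\geq2$. Let $p$ be the density~\eqref{eq:logp} of the restricted model. Let $i$ be a sink of $\G$, and write $x=(x_i,z)$ and $\X=(X_i,Z)$. In the second model, $X_i=g(Z)+M$, where $g$ depends only on the coordinates in $\PA[\G]{i}$. The noise $M$ is independent of $Z$, because $Z$ is a function of the other noise variables.

The map $(t,z)\mapsto(t+g(z),z)$ preserves Lebesgue measure, so $(M,Z)$ has the density $p(t+g(z),z)$. By independence, this equals the product $q(t)\,r(z)$ of the marginal densities almost everywhere. For all $z$ outside a null set $E$, we thus have $0<r(z)<\infty$, and the function $t\mapsto p(t+g(z),z)/r(z)$ equals $q$ almost everywhere. Being continuous, these functions of $t$ all coincide. We take $q$ to be this common function, which is positive and three times differentiable. With $h:=(\log q)'$ we obtain
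\begin{equation} \label{eq:curve}
s_i(x)=h\big(x_i-g(z)\big),\qquad\partial_i s_i(x)=h'\big(x_i-g(z)\big)\qquad\text{for all }x_i\in\R,\ z\notin E.
\end{equation}
Lemma~\ref{lem:curve}, applied to $F=(s_i,\partial_i s_i)$ and $\gamma=(h,h')$, gives $D_{ij}\equiv0$ for all $j\neq i$. By Proposition~\ref{prop:sink}~(i), $i$ is a sink of $\G_0$.

Let $k\notin\PA[\G]{i}\cup\{i\}$, let $e_k$ be the $k$th unit vector, and let $a\in\R$. By~\eqref{eq:curve}, $s_i(x+ae_k)=s_i(x)$ for almost all $x$, and by continuity for all $x$. Hence $\partial_k s_i\equiv0$, and Proposition~\ref{prop:sink}~(ii) shows that $\PA[\G_0]{i}\subseteq\PA[\G]{i}$. Deleting the common sink $i$ as in Appendix~\ref{app:main} and using the induction hypothesis yields $\G_0\leq\G$. Finally, $\lawX$ is Markov with respect to $\G_0$, so causal minimality with respect to $\G$ forces $\G=\G_0$.
\end{proof}

\end{document}
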